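# Optimal Initial State Distributions for Deconfounded Imitation Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pfrommer, Bai, Lee and Sojoudi mask nuisance observations by redrawing the initial state and running pairwise independence tests. We determine how far this approach can be improved. Suppose that the $d$ state coordinates are reset independently and that causal effects of size $\epsilon$ must be preserved. With one initial state distribution, the minimax number of trajectories is $\exp(\Theta(\sqrt{d\log(1/\epsilon)}))$. The lower bound holds for every test. The original test attains it when the marginals are drawn from a Pitman–Yor law. Randomization is essential: a fixed product distribution needs $\exp(\Omega(d))$ trajectories with any test, and it violates the original conservativeness theorem whenever $d\ge2$. We also bound the tradeoff with the number of distributions. Polynomially many trajectories become sufficient when that number is of order $1/\epsilon$. The upper bounds rest on a reverse hypercontractive inequality for functions that change sign.

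## I. INTRODUCTION

A policy trained on demonstrations can come to rely on features that predict the expert's actions without causing them. This failure is called *causal confusion* [2]. Pfrommer et al. [1] remove such features using only the ability to reset the system. They keep an observation when some initial state coordinate is dependent both on it and on an action. Their guarantees are asymptotic and allow any initial distribution with positive density.

The choice of distribution matters. Consider a driver who steers according to the product of two signs: the car's side of the lane, and whether it is in forward or reverse gear. If both signs are reset by fair coins, steering is independent of each, and both observations are masked. Biasing the coins repairs this example. With $d$ signs, however, a constant bias leaves an exponentially small signal, while a strong bias confines the data to a small region.

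Recent work obtains masks from action interventions under a faithfulness assumption [3] and relaxes faithfulness in interventional causal discovery [4]. The closest quantitative results concern Boolean functions of $k$ variables. Hellerstein et al. [5] and Arpe and Mossel [6] find relevant variables from several product distributions, with sample bounds exponential in $k$. Kalai and Teng [7] and Cornacchia et al. [8] show that a small random bias creates first-order correlations of size $e^{-O(k)}$. These bounds remain exponential for variables of constant influence. For such variables, our distribution gives $e^{-O(\sqrt k)}$. For a distribution that the learner cannot choose, lower bounds of order $2^{k/2}$ are known for feature selection [9]. Our lower bound allows random and adaptive choices.

Section III states the problem and constructs the distributions. Section IV gives the bounds, and Section V describes the hard systems. Complete proofs are in the appendix.

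## II. NOTATION AND BACKGROUND

The letters $c,C$ denote positive absolute constants, which may change between occurrences. Logarithms are natural. For $g:[n]^d\to\mathbb R$, we write $\langle g\rangle$ for its uniform average and $g(\nu)$ for its expectation under a law $\nu$. For $G\subseteq[n]^d$, $|G|$ is its uniform measure.

### A. Causal model and masking

We use the structural causal model of [1]. It has states $S_t\in[-1,1]^d$, observations $O_t$, actions $A_t$, and a hidden seed that is uniform on an interval. Superscripts index coordinates, and we omit the time index when $t=1$. Given a reaction horizon $H$, the *responses* are the variables $O^o$ and $A_t^a$ with $t\le H$. Their number is $M$. A trajectory records the first $H$ steps.

The *pairwise test* [1, Algorithm 1] declares a pair dependent when its Hoeffding statistic exceeds a threshold $\gamma>0$. It keeps $O^o$ if some $S^i$ is declared dependent both on $O^o$ and on some $A_t^a$ with $t\le H$. Otherwise it masks $O^o$.

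### B. Hoeffding's statistic

For an absolutely continuous pair $(X,Y)$, Hoeffding's statistic $\hat D$ is a U-statistic of order five with a bounded kernel [10]. Its mean is
$$D=30\int(F_{XY}-F_XF_Y)^2\,dF_{XY}.$$
Hence $D$ is $C$-Lipschitz in total variation. With $N\ge5$ samples, $P(|\hat D-D|\ge\gamma)\le2e^{-cN\gamma^2}$ [11].

### C. Pitman–Yor weights

Fix $0<\alpha<1$. Let $Z_1,\dots,Z_n$ be independent positive variables with $Ee^{-zZ_j}=e^{-z^\alpha}$ for $\operatorname{Re}z\ge0$, and put $T=\sum_jZ_j$. Let $\Pi_\alpha$ be the law of $(Z_j/T)_{j\le n}$ after reweighting by $T^{-\alpha}/ET^{-\alpha}$. These are the masses that a Pitman–Yor process with parameters $(\alpha,\alpha)$ gives to $n$ equal cells [12].

## III. PROBLEM STATEMENT AND METHOD

We study the following question.

> *How many trajectories does conservative masking require when both the initial state distribution and the test are chosen optimally?*

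Our contributions are:

1. A lower bound for all protocols that use $K$ product distributions.
2. A random distribution under which the pairwise test matches this bound for $K=1$, up to a constant in the exponent, and an extension to larger $K$.
3. A proof that no fixed distribution has both guarantees stated in [1].

### A. Assumptions

**Assumption 1.** The system satisfies the hypotheses of [1]. It is faithful to a time-invariant graph. Every observation that is a parent of an action has a state parent, and the expert reacts within $H$ steps. Interventional conditional laws have bounded densities and vary continuously with the assigned and conditioned values.

**Assumption 2.** The law of each response under $\mathrm{do}(S=s)$ is $\Lambda$-Lipschitz from $\|\cdot\|_\infty$ to total variation, for a known $\Lambda\ge d^2$. Also $M\le e^d$.

The constant $\Lambda$ determines how finely we reset the state. It does not enter the trajectory bounds.

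**Assumption 3.** Before each trajectory, the protocol chooses a product law with a density for $S$. The choice may depend on past data and private randomness. At most $K$ distinct laws and $N$ trajectories are used.

The workflow of [1] uses one law. Proposition 4 shows that its guarantee against excess conservatism forces that law to be a product.

A finite sample bound also needs an effect size. Let $S$ be uniform, and obtain $S^{(i)}$ by redrawing coordinate $i$. For a response $Y$ with interventional distribution function $F_Y(\cdot\mid s)$, define
$$\operatorname{Inf}_i(Y)=\sup_yE\big|F_Y(y\mid S)-F_Y(y\mid S^{(i)})\big|.$$

- $O^o$ is *$\epsilon$-relevant* if there are an edge $O^o\to A_t^a$ with $t\le H$ and a coordinate $i$ whose influence on both endpoints is at least $\epsilon$.
- $O^o$ is *detached* if no $S^i$ is an ancestor of both $O^o$ and an action within the horizon. The observations masked in [1, Theorem 2 and Proposition 3] are detached.

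A protocol is *valid* if, in every system satisfying Assumptions 1 and 2, each $\epsilon$-relevant observation is kept with probability at least $0.9$ and each detached observation is masked with probability at least $0.9$. Let $N^*(d,\epsilon,K)$ be the least $N$ of a valid protocol. Throughout, $L=\log(1/\epsilon)$.

### B. Derivation

Cut each state coordinate into $n$ cells. Moving $S^i$ between two cells changes a response probability by a function $g$ of the other coordinates. Under a product law $\nu$, a pairwise test sees only $g(\nu)$. This can be small because $\nu$ misses the region where $|g|$ is large, or because positive and negative values cancel.

Call a random product law $\nu$ on $[n]^d$ an *$(\eta,p)$-probe* if
$$P(|g(\nu)|\ge\eta)\ge p\quad\text{for every }g:[n]^d\to[-1,1]\text{ with }\langle|g|\rangle\ge\epsilon/2.$$
With independent $\Pi_\alpha$ marginals, the two causes contribute $O(L/\alpha)$ and $O(\alpha d)$ to $\log(1/\eta)$. They balance at $\alpha\asymp\sqrt{L/d}$.

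For larger $K$, we use the *$b$-block law*. Split the coordinates into $b$ nonempty blocks of size at most $\lceil d/b\rceil$, and choose one uniformly. Give its coordinates independent $\Pi_\alpha$ marginals. Give every other coordinate a point mass at an independent uniform cell. For $b=\infty$, use point masses for all coordinates.

### C. Masking Workflow

**Algorithm 1.** Given $K,b,\alpha,\eta$, set
$$m=\lceil16/\epsilon\rceil,\qquad\tau=\frac{\eta}{8d},\qquad\gamma=\frac14\Big(\frac{\eta^2}{64dm}\Big)^3,\qquad n=\lceil C\Lambda/\gamma\rceil.$$

1. Cut $[-1,1]$ into $n$ equal cells. Draw $m$ independent uniform pairs of cells, and let $u$ be the empirical law of these $2m$ cells.
2. In each of $K$ rounds, draw a fresh $b$-block law $\nu$ and put $\mu_i=(1-2\tau)\nu_i+\tau u+\tau\,\mathrm{Unif}[n]$.
3. Collect $\lceil C\gamma^{-2}\log(KdM)\rceil$ trajectories in that round. Independently for each $i$, draw a cell from $\mu_i$ and draw $S^i$ uniformly within it.
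4. Apply the pairwise test, declaring a pair dependent if $\hat D>\gamma$ in some round.

All these initial laws have everywhere positive densities. For $K=1$, step 4 is exactly the test of [1].

## IV. THEORETICAL GUARANTEES

Theorem 1 limits every protocol, and Theorem 2 shows that Algorithm 1 reaches this limit. Theorem 3 is the inequality behind the construction. Proposition 4 concerns fixed distributions with unlimited data.

**Theorem 1.** *If $e^{-cd}\le\epsilon\le c$ and $1\le K\le c/\epsilon$, then*
$$\log N^*(d,\epsilon,K)\ge c\Big(L+\sqrt{d/L}\,\log\frac1{K\epsilon}\Big).$$
*A valid protocol with a single nonrandom law needs $N\ge e^{(d-1)/12}/4$.*

*Proof sketch (informal):* We hide random signs on a randomly centered Hamming ball. The data reveal nothing unless a point of the ball is visited twice. A diffuse product law rarely repeats a point, and a concentrated one rarely reaches the ball. ∎

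**Theorem 2.** *Let $e^{-d}\le\epsilon\le c$. With suitable parameters and at most $K$ rounds, Algorithm 1 is valid and satisfies:*

- *(a) $\log N\le C\sqrt{dL}$ if $K=1$;*
- *(b) $\log N\le C\big(L+\sqrt{d/L}\,\log\frac1{K\epsilon}\big)$ if $1\le K\le1/(256\epsilon L)$;*
- *(c) $N\le(d/\epsilon)^C$ if $K\ge16/\epsilon$.*

In the common range of the two theorems, we obtain
$$\log N^*(d,\epsilon,K)=\Theta\Big(L+\sqrt{d/L}\,\log\frac1{K\epsilon}\Big),\qquad N^*(d,\epsilon,1)=e^{\Theta(\sqrt{d\log(1/\epsilon)})}.$$
For fixed small $\epsilon$, the complexity is exponential in $\sqrt d$ when $K\le c/\epsilon$ and polynomial in $d$ when $K\ge16/\epsilon$.

**Theorem 3.** *Let $0<\alpha<1$, and let the product law $\nu$ have independent $\Pi_\alpha$ marginals. Every nonzero $g:[n]^d\to\mathbb R$ satisfies*
$$E|g(\nu)|^{-\alpha}\le\frac{\cos(\pi\alpha/2)^{-2d}}{\langle|g|^\alpha\rangle}.$$

For $d=1$ and positive $g$, the generalized Markov–Krein identity gives equality without the cosine [12, Eq. (15)], [13]. Classical reverse hypercontractivity also concerns nonnegative functions [14], and we use its standard tensorization. Theorem 3 shows that arbitrary signs cost only a factor $1+O(\alpha^2)$ per coordinate for small $\alpha$.

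**Proposition 4.** *Let $d\ge2$, and fix an initial law $\mu$ with a density. There is a system satisfying Assumption 1, for every seed interval, in which the following holds with probability tending to one as $N\to\infty$.*

- *(a) If $\mu$ is a product, the pairwise test masks a parent of the action, for every $\gamma>0$.*
- *(b) If $\mu$ is not a product, the test keeps an observation that it correctly masks without intervention, for every sufficiently small $\gamma>0$.*

Part (a) contradicts [1, Theorem 1] as stated. Its proof intervenes on one coordinate while the others keep their natural law, whereas the algorithm redraws them all. Part (b) shows that [1, Theorem 2] needs a product law.

Theorem 3 also gives the bound announced in the introduction.

**Corollary 5.** *Let a function $f$ from a Boolean cube to $\{\pm1\}$ depend on at most $k$ variables. Suppose that flipping $x_i$ changes $f$ on at least a fraction $\epsilon\le1/2$ of inputs. Put $\ell=\log(1/(\epsilon\delta))$ and $\alpha=\frac12\min(1,\sqrt{\ell/k})$. With independent $\Pi_\alpha$ marginals,*
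$$|\operatorname{Cov}_\nu(f,x_i)|\ge e^{-8\max(\ell,\sqrt{k\ell})}$$
*with probability at least $1-3\delta$.*

## V. EXAMPLES

### A. Environments

All our hard instances come from one family. Let $\sigma(s)$ be $4ds$ clipped to $[-1,1]$, and put
$$\lambda=\tfrac12\int_{-1}^1\sigma^2=1-\tfrac1{6d},\qquad\kappa=\tfrac12\int_{-1}^1|\sigma|=1-\tfrac1{8d}.$$
A *sensor system* is specified by:

- continuous positive densities $\pi_1,\dots,\pi_d$ on $[-1,1]$;
- continuous nonconstant functions $\phi_j:[-1,1]\to(-1,1)$;
- a set $J\subseteq[d]$ and a multilinear function $f:[-1,1]^J\to[-1,1]$.

Without intervention, the coordinates $S^j\sim\pi_j$ are independent. The $d$ observations and the single action take values in $[-1,1]$, with densities
$$p(o^j\mid s^j)=\tfrac12\big(1+\phi_j(s^j)\sigma(o^j)\big),\qquad p(a\mid o)=\tfrac12\Big(1+\tfrac a2f\big((\sigma(o^j))_{j\in J}\big)\Big).\tag{1}$$
The edges are $S^j\to O^j$ for all $j$ and $O^j\to A$ for $j\in J$. Time steps are independent copies, the seed is isolated, and $H=1$. Note that $E[\sigma(O^j)\mid S^j]=\lambda\phi_j(S^j)$.

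The steering example corresponds to $f=x_1x_2$, $\phi_j(s)=s/2$ and $\pi_j(s)=\frac12(1+s/2)$. This system is faithful by Lemma 6. After a uniform reset, its action is independent of each state coordinate.

### B. Discussion

Longer trajectories do not avoid the lower bound. In the hard instances, later steps are samples from one additional product law. The bound therefore holds with $K+1$ in place of $K$ when $N$ counts time steps. It also covers a mixture of $K$ product laws, since a protocol can draw the component itself.

The results are worst-case statements. The hard experts have interactions of high order, and Algorithm 1 uses very precise resets. We have not optimized constants. For $1/(256\epsilon L)<K\le c/\epsilon$, our bounds on $\log N^*$ differ by a factor $O(\log L)$. We locate the transition to polynomial complexity only up to a constant factor in $K$.

## VI. CONCLUSION

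With one product distribution, conservative masking takes $\exp(\Theta(\sqrt{d\log(1/\epsilon)}))$ trajectories. The pairwise test of [1] attains this rate once the distribution is suitably randomized. No other test improves the order of the exponent. Polynomial complexity requires on the order of $1/\epsilon$ product distributions, and that many suffice.

## APPENDIX: PROOFS FOR SECTION IV

### A. Auxiliary lemmas

**Lemma 6.** *In a sensor system, let $\bar z_j=E\sigma(O^j)$ without intervention. Suppose that $\partial_jf(\bar z)\ne0$ for all $j\in J$, and $\partial_j\partial_lf(\bar z)\ne0$ for all distinct $j,l\in J$. Then Assumption 1 holds.*

*Proof.* The graphical conditions are immediate. The regularity condition holds because every mechanism has a continuous positive density on a compact cube.

For faithfulness, it suffices to consider one time step. Fix a conditioning set $\mathbf Z$. For $j\in J$, let $U^j$ denote either $O^j$, or $S^j$ provided that $O^j\notin\mathbf Z$. The d-connected pairs are $(S^j,O^j)$, $(U^j,A)$ and, when $A\in\mathbf Z$, $(U^j,U^l)$.

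The conditional density of $(S^j,O^j)$ is $1+\phi_j(s)\sigma(o)$ times positive functions of $s$ and of $o$. It does not factor, because $\phi_j$ and $\sigma$ are nonconstant.

For the other pairs, let $z_i$ be the conditional mean of $\sigma(O^i)$ given the pair and $\mathbf Z$, with $A$ omitted. The $z_i$ are independent with means $\bar z_i$. Given the same variables, $A$ has density $\frac12(1+\frac a2f(z))$. Moreover, $z_j$ is a nonconstant function of $U^j$, which has full conditional support.

Conditional independence of $U^j$ and $A$ would therefore force $\partial_jf(z)=0$ almost surely. Conditional independence of $U^j$ and $U^l$ would force $1+\frac a2f$ to factor in $(z_j,z_l)$. This means
$$\big(1+\tfrac a2f\big)\tfrac a2\,\partial_j\partial_lf=\tfrac{a^2}4\,\partial_jf\,\partial_lf$$
for almost every $a$, so $\partial_j\partial_lf(z)=0$ almost surely. In both cases, taking expectations and using multilinearity contradicts the hypothesis. ∎

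**Lemma 7.** *Let $v(r)=2^{-k}\sum_{i\le r}\binom ki$ and $\sqrt k\le a\le k/8$. For integers $j\ge k/2-a$, we have $v(j+1)\le(1+Ca/k)v(j)$.*

*Proof.* For $i\ge k/2-2a$, we have $\binom k{i+1}\le(1+16a/k)\binom ki$. Since $k/a\le a$, each of the last $\lfloor k/a\rfloor$ terms of $\sum_{i\le j}\binom ki$ is at least $e^{-16}\binom k{j+1}$. ∎

**Lemma 8.** *Let $(X,Y)$ be absolutely continuous, and let $I$ be an interval with $P(X\in I)=q$. Suppose that, given $X\in I$, $X$ is uniform and independent of $Y$, and $Y$ has distribution function $F_I$. If $|F_I(y_0)-F_Y(y_0)|\ge\Delta$, then $D\ge\frac56(q\Delta)^3$.*

*Proof.* At relative position $t\in[0,1]$ in $I$, the function $F_{XY}-F_XF_Y$ equals $a(y)+tq(F_I-F_Y)(y)$ for some $a(y)$. Since $\int_0^1(a+tb)^2dt\ge b^2/12$,
$$D\ge\tfrac{30}{12}\,q^3\int(F_I-F_Y)^2\,dF_I.$$
Suppose $F_I(y_0)\ge F_Y(y_0)+\Delta$. For $y\le y_0$, we have $F_I(y)-F_Y(y)\ge F_I(y)-F_Y(y_0)$. Integrating where the right side is positive gives at least $\Delta^3/3$. The opposite sign is handled using $y\ge y_0$. ∎

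**Lemma 9.** *If the $b$-block law is an $(\eta,p)$-probe and $(1-p)^K\le1/50$, then Algorithm 1 is valid.*

*Proof.* Except with probability $1/50$, all $KdM$ statistics differ from their means, given the initial laws, by less than $\gamma$. Under a product law, $S^i$ is independent of every response that does not descend from it. On this event, every detached observation is therefore masked.

It remains to show that $\operatorname{Inf}_i(Y)\ge\epsilon$ implies $D(S^i,Y)\ge2\gamma$ in some round, except with probability $2/50$. Applying this to both endpoints of a relevant edge gives total error at most $5/50$.

Round the system by generating $Y$ from the center of the grid box containing $S$. Each conditional law changes by at most $\Lambda/n$. By the choice of $n$, this changes $D$ by at most $\gamma$. It also leaves a threshold $y$ at which the expectation defining the influence is at least $3\epsilon/4$.

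Let $f(x)$ be the rounded probability of $Y\le y$ in box $x$. For cells $j,l$, put $g_{jl}(x)=f(x^{i\to j})-f(x^{i\to l})$, where the superscript replaces coordinate $i$. The average of $\langle|g_{jl}|\rangle$ over pairs is at least $3\epsilon/4$. So at least a fraction $\epsilon/4$ of pairs have $\langle|g_{jl}|\rangle\ge\epsilon/2$. Step 1 draws such a pair except with probability $e^{-4}<1/50$. Fix one.

Except with probability $1/50$, some round has $|g_{jl}(\nu)|\ge\eta$. The total variation between $\mu=\bigotimes_i\mu_i$ and $\nu$ is at most $2\tau d=\eta/4$. Hence $|g_{jl}(\mu)|\ge\eta/2$.

Since $\mu$ is a product, $g_{jl}(\mu)$ is the difference between the probabilities of $Y\le y$ given that $S^i$ lies in cell $j$ and in cell $l$. One of these differs from $F_Y(y)$ by at least $\eta/4$. Both cells have mass at least $\tau/(2m)$. Lemma 8 gives
$$D\ge\tfrac56\Big(\frac{\eta^2}{64dm}\Big)^3\ge3\gamma$$
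in the rounded system, and thus $D\ge2\gamma$ in the original. ∎

### B. Proof of Theorem 3 and Corollary 5

Put $\omega=\cos(\pi\alpha/2)$. First let $d=1$ and $Y=\sum_jg(j)Z_j$, with expectations taken before reweighting. For $t>0$,
$$|Ee^{itY}|=\exp\big(-\omega t^\alpha n\langle|g|^\alpha\rangle\big).$$
For $s>0$ and real $y$,
$$\int_0^\infty t^{\alpha-1}e^{-st+ity}dt=\Gamma(\alpha)(s-iy)^{-\alpha},\qquad\operatorname{Re}(s-iy)^{-\alpha}\ge\omega(s^2+y^2)^{-\alpha/2}.$$
Take expectations at $y=Y$ and let $s\downarrow0$. Monotone convergence gives
$$\omega\,\Gamma(\alpha)E|Y|^{-\alpha}\le\int_0^\infty t^{\alpha-1}|Ee^{itY}|\,dt=\frac1{\alpha\omega n\langle|g|^\alpha\rangle}.$$
Also $\Gamma(\alpha)ET^{-\alpha}=\int_0^\infty t^{\alpha-1}e^{-nt^\alpha}dt=1/(\alpha n)$. The required moment under $\Pi_\alpha$ is $E|Y|^{-\alpha}/ET^{-\alpha}$. This proves the case $d=1$.

For $d>1$, write $\nu=\nu_1\otimes\nu'$, $g_j=g(j,\cdot)$ and $a_j=\langle|g_j|^\alpha\rangle$. Sum only over indices with $a_j>0$. The case $d=1$ and Cauchy–Schwarz give
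$$E_{\nu_1}|g(\nu)|^{-\alpha}\le\frac{\omega^{-2}n}{\sum_j|g_j(\nu')|^\alpha}\le\omega^{-2}n\,\frac{\sum_ja_j^2|g_j(\nu')|^{-\alpha}}{(\sum_ja_j)^2}.$$
By induction, the expectation of the right side is at most $\omega^{-2d}n/\sum_ja_j=\omega^{-2d}/\langle|g|^\alpha\rangle$. ∎

We record a consequence. Suppose that $g$ depends on at most $k$ coordinates and that $|g|\ge\rho$ on a set of measure at least $\beta$. Put $\ell=\log(1/(\beta\delta))$ and $\alpha=\frac12\min(1,\sqrt{\ell/k})$. Since $\alpha\le1/2$,
$$\omega^{-2}=1+\tan^2(\pi\alpha/2)\le1+4\alpha^2,$$
so $\omega^{-2k}\le e^\ell$. Markov's inequality now yields
$$P\Big(|g(\nu)|<\rho\,e^{-4\max(\ell,\sqrt{k\ell})}\Big)\le\frac{e^{-2\ell}e^\ell}{\beta}=\delta.\tag{2}$$

For Corollary 5, write $\operatorname{Cov}_\nu(f,x_i)=4\nu_i(1)\nu_i(-1)g(\nu)$, where $g=\frac12(f(x^{i\to1})-f(x^{i\to-1}))$. Apply (2) to $g$ and to the indicators of $x_i=1$ and $x_i=-1$. One of the two masses is at least $1/2$, which gives the claim. ∎

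### C. Proof of Theorem 2

Put $\beta=\epsilon/8$. For $g$ as in the definition of a probe, the set $G=\{|g|\ge2\beta\}$ has measure at least $2\beta$. We use at most $\lceil16/\epsilon\rceil$ rounds, so Algorithm 1 has $N\le(d/(\epsilon\eta))^C$. By Lemma 9, it suffices to construct probes.

*Part (a).* Take $b=1$. Inequality (2) with $\delta=1/50$ gives $p=49/50$ and $\log(1/\eta)\le C\sqrt{dL}$.

*Part (c).* Take $b=\infty$. The law is a point mass at a uniform point, so we may take $p=\eta=\epsilon/4$. Then $\lceil16/\epsilon\rceil$ rounds suffice.

*Part (b).* We show that, for integers $2\le b\le L$, the $b$-block law is a probe with
$$p\ge\frac{\epsilon^{1-1/b}}{64b},\qquad\log(1/\eta)\le C\big(L+\sqrt{dL}/b\big).\tag{3}$$
Put $\theta=\beta^{1/b}$, $\ell=\log(8/\theta)$ and $k=\lceil d/b\rceil$. Choose $\alpha$ as in (2), and let $\eta_0=e^{-4\max(\ell,\sqrt{k\ell})}$. Since $b\le L\le d$, we have $\log(1/\eta_0)\le C\sqrt{dL}/b$.

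Fix a block $B$ and the cells outside it. This defines a fiber, which we identify with $\mathbb Z_n^B$. Suppose that $G$ has density $q>0$ in it. We use the random translation device of Stein [15].

Let $r=\lceil\theta/q\rceil$ and $\tilde g=\sum_{j\le r}\xi_jg(\cdot+z_j)$, with independent uniform shifts $z_j$ and signs $\xi_j$. A given point lies in some $G-z_j$ with probability at least $1-e^{-\theta}\ge\theta/2$. At such a point, at least one of the two values of $\xi_j$ makes $|\tilde g|\ge2\beta$. Some fixed choice of shifts and signs therefore has $|\tilde g|\ge2\beta$ on a fraction at least $\theta/4$ of the fiber.

By (2), $|\tilde g(\nu)|\ge2\beta\eta_0$ with probability at least $1/2$. The law of $\nu$ on the fiber is shift invariant, so a union bound gives
$$P\big(|g(\nu)|\ge2\beta\eta_0/r\ \big|\ \text{fiber}\big)\ge\frac1{2r}\ge\frac14\min(1,q/\theta).\tag{4}$$

Let $q_B(x)$ be the density of $G$ in the $B$-fiber through $x$. We claim that
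$$\sum_B\langle\min(1,q_B/\theta)\rangle\ge\beta/\theta.\tag{5}$$
Put $E_B=\{q_B>\theta\}$. The claim is clear if some $|E_B|\ge\beta/\theta$. Otherwise, since $E_B$ does not depend on block $B$, the Loomis–Whitney inequality [16] gives
$$\Big|\bigcap_BE_B\Big|^{b-1}\le\prod_B|E_B|\le(\beta/\theta)^b=\beta^{b-1}.$$
Hence $\sum_B\langle q_B1_{E_B^c}\rangle=\sum_B|G\setminus E_B|\ge|G|-\beta\ge\beta$, which proves (5).

Fibers with $q<\beta/(2b)$ contribute at most $\beta/(2\theta)$ to (5). On the others, $r\le4b/\beta$. Averaging (4) over blocks and fibers gives a probe with $\eta=\beta^2\eta_0/(2b)$ and $p=\beta/(8b\theta)$. This proves (3).

Finally, put $t=\log(1/(K\epsilon))\ge\log(256L)$. If $t>L/4$, use part (a). Otherwise take $b=\lfloor L/(2t)\rfloor$. Then $b\ge L/(4t)$ and $Kp\ge e^t/(64L)\ge4$, so Lemma 9 applies. By (3),
$$\log N\le C\big(\log d+L+t\sqrt{d/L}\big).$$
The term $\log d$ is absorbed because $\max(L,\sqrt{d/L})\ge d^{1/3}$. ∎

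### D. Proof of Theorem 1

Put $k=d-1$, and let $r$ be the least integer with $v(r)\ge32\epsilon$. Then $r\le k/2$, and Hoeffding's inequality gives $r\ge k/2-\sqrt{kL/2}$. Lemma 7 with $a=2\sqrt{kL}$, applied from $j=r-1$ onward, gives
$$v(r+s)\le32\epsilon\exp\big(C(s+1)\sqrt{L/k}\big)\qquad(s\ge0).\tag{6}$$

*The systems.* Write $x=(x',x_d)$ with $x'\in\{\pm1\}^k$. Let $B_w$ be the Hamming ball of radius $r$ about $w\in\{\pm1\}^k$. Given signs $\xi(x')$, put $h=\xi1_{B_w}$. Consider the sensor systems with uniform $\pi_j$, $\phi_j=\lambda\sigma$, and the multilinear extensions of
$$f_0(x)=h(x')\quad(J=[k]),\qquad f_1(x)=x_dh(x')\quad(J=[d]).$$
By (1), the Lipschitz constants are at most $2d$ for the observations and $d^2/2$ for the action. So Assumption 2 holds.

The action can be generated in two stages. First draw conditionally independent signs $X^j$ with means $\sigma(O^j)$. Then draw $A$ with density $\frac12(1+\frac a2f(X))$. Whenever $S$ has a product law, so does $X$.

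Under $f_0$, the observation $O^d$ is detached. We check that it is $\epsilon$-relevant under $f_1$. For uniform $S$, conditionally on its signs, $X^j\ne\operatorname{sgn}S^j$ with probability $(1-\lambda^2\kappa)/2\le1/(4d)$. Thus
$$\big|E[h(X')\mid\operatorname{sgn}S'=x']\big|\ge1/2\qquad(x'\in B_w).$$
We have $F_A(0\mid s)=\frac12-\frac18\lambda^2\sigma(s^d)E[h(X')\mid s']$. Redrawing $S^d$ changes $\sigma(S^d)$ by at least $\kappa$ on average. Therefore
$$\operatorname{Inf}_d(A)\ge\tfrac1{16}\lambda^2\kappa\,v(r)\ge\tfrac32\epsilon,\qquad\operatorname{Inf}_d(O^d)\ge\tfrac12\lambda\kappa^2\ge\tfrac38.$$

To ensure faithfulness, replace $f$ by $(1-\zeta)f+\zeta\prod_{j\in J}\frac{1+x_j}2$. Each derivative in Lemma 6 is affine in $\zeta$ and nonzero at $\zeta=1$. For all small $\zeta>0$, the systems thus satisfy both assumptions, and $O^d$ keeps its status. The law of $N$ trajectories changes by $O(N\zeta)$ in total variation. Letting $\zeta\downarrow0$, a valid protocol errs on $O^d$ with probability at most $1/10$ under each of $f_0$ and $f_1$.

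*A repeated visit is necessary.* Let $Q$ be the law of the protocol's run when $f=0$, including its private randomness and the hidden signs. Let $\mathcal R_w$ be the event that some point of $B_w$ occurs twice among the sampled values of $X'$.

The likelihood ratio of a run under $f_0$ or $f_1$ with respect to $Q$ is the product over trajectories of $1+\frac12Af(X)$. Outside $\mathcal R_w$, each sign $\xi(x')$ occurs in at most one factor. The ratio then averages to one over uniform $\xi$. Splitting $\mathcal R_w^c$ according to whether $O^d$ is kept or masked gives $Q(\mathcal R_w^c)\le1/10+1/10$. Hence
$$Q(\mathcal R_w)\ge4/5\quad\text{for every }w.\tag{7}$$

*Repeated visits are rare.* Put $u=\log(10N^2)$. For each initial law, fix a mode $x^*$ of $X'$ and let $V=\sum_{j\le k}P(X^j\ne x_j^*)$.

- If $V\ge u$, every atom of $X'$ has mass at most $e^{-u}$. Call a sample from this law *bad* if it repeats an earlier sample.
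- If $V<u$, call a sample *bad* if its distance from $x^*$ is at least $3u$. Since $E2^{\operatorname{dist}(X',x^*)}\le e^V$, this has probability at most $e^u8^{-u}\le e^{-u}$.

Given the past, each sample is bad with probability at most $Ne^{-u}$. So a bad sample occurs with probability at most $1/10$. If none occurs, every repeated point lies at distance less than $3u$ from one of at most $K$ modes.

The law $Q$ does not depend on $w$. Averaging (7) over uniform $w$ therefore gives
$$K\,v(r+3u)\ge7/10.$$
It also gives $Nv(r)\ge4/5$, because a repeated visit requires a visit. By (6), these inequalities imply
$$\log N\ge c\sqrt{d/L}\,\log\frac1{46K\epsilon}-C,\qquad\log N\ge L-C.$$
When $\epsilon$ and $K\epsilon$ are small enough, their average is the claimed bound.

For a single nonrandom law, take $w=-x^*$. Then $B_w$ is at distance at least $k/2$ from $x^*$. If $3u\le k/2$, we get $Q(\mathcal R_w)\le1/10$, contradicting (7). Hence $10N^2>e^{k/6}$. ∎

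### E. Proof of Proposition 4

*Part (a).* Take $\phi_j(s)=s/2$ and $m_j=\lambda E_\mu\phi_j(S^j)$. Let $J=\{1,2\}$ and
$$f=\tfrac14(x_1-m_1)(x_2-m_2).$$
Choose each $\pi_j$ with mean different from $E_\mu S^j$. Then $\bar z_j\ne m_j$, so Lemma 6 applies.

Under $\mu$, condition on any one $S^i$. The two factors $\sigma(O^j)-m_j$ remain independent, and at least one has mean zero. By (1), $A$ is independent of $S^i$. The test therefore masks every observation in the limit, including both parents of $A$.

*Part (b).* Some $S^i$ is dependent on the vector of the other coordinates. Bounded laws are determined by their moments. Hence there are a nonempty $J\subseteq[d]\setminus\{i\}$ and positive integers $k_j$ with
$$\operatorname{Cov}_\mu\Big((S^i)^{k_i},\ \prod_{j\in J}(S^j)^{k_j}\Big)\ne0.$$
Set the remaining $k_j$ to one. Take $\phi_j(s)=s^{k_j}/2$, $f=\prod_{j\in J}x_j$ and $\pi_j(s)=\frac12(1+s/2)$. All moments of $\pi_j$ are positive, so Lemma 6 applies.

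Without intervention, $O^i$ is dependent on no state coordinate except $S^i$, and $S^i$ is independent of $A$. So $O^i$ is masked.

Under $\mu$, $S^i$ is dependent on $O^i$. It is also dependent on $A$, because $E[A\mid S]$ is a nonzero multiple of $\prod_{j\in J}(S^j)^{k_j}$. The densities in (1) lie in $[1/4,3/4]$, so $dF_{XY}\ge\frac13\,dF_X\,dF_Y$ for both pairs. Both values of $D$ are therefore positive. In the limit, $O^i$ is kept whenever $\gamma$ is below their minimum. ∎
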